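# Model Mis-specification and Algorithmic Bias by Redrawing the Omitted Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Liang and Zhang showed that a linear or probit model which omits a feature can be accurate on average while erring in opposite directions for two groups. They expressed these errors through the first two moments of the features. We prove these results without computing any fitted coefficient. In the probit case, the average prediction in a group equals the risk the group would have if its omitted feature were redrawn from the whole population. The closed form is then a difference of two normal tail probabilities. The linear case follows from the classical residual argument. We also correct one of the original statements, show that the original probit assumptions force zero bias, and give assumptions under which bias does occur.

## 1 Introduction

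### 1.1 Motivation and research questions

Suppose a hospital scores patients for the risk of readmission, using a model that leaves out housing conditions. The scores may be right on average and still be too low for a group that is poorly housed. Fu, Liang and Zhang [1] quantify this effect by solving for the coefficients of the mis-specified model, substituting them into the prediction error, and simplifying. Their final formulas are simpler than their intermediate ones. Can the formulas be read directly from the data generating process? Which assumptions do they need?

We keep the scope of [1]. Models are fitted to the true population distribution, and we study scores rather than the decisions based on them.

### 1.2 Definitions

An individual has features $X=(X_1,X_2)$, an outcome $Y$, and a group $A\in\{0,1\}$, with $p_a=\Pr(A=a)>0$. We write $\mathbb E_a$ and $\Pr_a$ for conditioning on $A=a$. Feature $X_i$ has mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$ in the population. In group $a$ it has mean $\mu_{ia}$ and variance $\sigma_{ia}^2$. Put
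$$\Delta_i=\mu_{i1}-\mu_{i0},\qquad \rho=\operatorname{Cov}(X_1,X_2)/\sigma_1^2 .$$

A prediction $\hat Y$ has error $e=\hat Y-Y$. The *population-level mean error*, the *group-level mean errors* and the *bias* are
$$b=\mathbb E e,\qquad b_a=\mathbb E_a e,\qquad \tau=b_1-b_0 .$$
The *correctly specified* model uses the features $V=X$, and the *mis-specified* model uses only $V=X_1$. The omitted feature is relevant, meaning that its true coefficient $\beta_2$ is nonzero. Equalities between random variables hold almost surely.

### 1.3 Machine learning fairness literature

Requiring small mean errors on given groups is known as multiaccuracy [2]. For a conditional-mean predictor, the group-level error can be written through a conditional covariance of outcome and group membership. Chen et al. [3, Theorem 3.1] prove an equivalent identity in their study of proxies for protected attributes.

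The shortest route to the results of [1] that we can assemble from earlier work is econometric. For linear regression it is the residual argument associated with Frisch and Waugh [4]. Section 2 uses that argument, and we claim no improvement on it. For probit regression, the route first computes the attenuated coefficients of the short model [5; 6, §15.7.1; 7]. It then integrates the fitted and true curves against a normal density, substitutes the coefficients, and collapses the nested square roots. Our simplification replaces these three calculations with one identity, (3) below.

The devices behind the identity are borrowed. The latent-variable form of the probit model is standard. Replacing a feature by an independent copy underlies permutation importance [8, 9], and Fairlie [10] exchanges covariate distributions to decompose group gaps in probit models. The symmetrization in Proposition 3.3.4 is the usual proof of Chebyshev's inequality for similarly ordered functions [11]. No proof below relies on a cited result.

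### 1.4 Summary of results

The main result of [1] is spread over the propositions of its Sections 2 and 3. We collect it here, with the corrections explained in Sections 2.3 and 3.3.

**Theorem.** *Consider the linear model of Section 2.1 or the probit model of Section 3.1. Under correct specification, $b=b_0=b_1=\tau=0$. When $X_2$ is omitted, the following hold.*

*(i) In both models, $b=0$, $b_1=p_0\tau$ and $b_0=-p_1\tau$. The group errors therefore vanish together or have opposite signs. Groups of equal size give the worst case $b_0=-b_1$, $|\tau|=2|b_1|$.*

*(ii) In the linear model,*
$$b_a=\beta_2\big[\rho(\mu_{1a}-\mu_1)-(\mu_{2a}-\mu_2)\big],\qquad \tau=\beta_2(\rho\Delta_1-\Delta_2). \tag{1}$$
*Thus $\tau=0$ exactly when $\rho\Delta_1=\Delta_2$.*

*(iii) In the probit model, if the features are independent and normal within group $a$, then*
$$b_a=\Phi\!\left(\frac{\beta_0+\beta_1\mu_{1a}+\beta_2\mu_2}{\sqrt{1+\beta_1^2\sigma_{1a}^2+\beta_2^2\sigma_2^2}}\right)-\Phi\!\left(\frac{\beta_0+\beta_1\mu_{1a}+\beta_2\mu_{2a}}{\sqrt{1+\beta_1^2\sigma_{1a}^2+\beta_2^2\sigma_{2a}^2}}\right). \tag{2}$$
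*If also $\sigma_{2a}=\sigma_2$, as assumed in [1], then $\tau=0$ exactly when $\Delta_2=0$.*

Section 2 proves the theorem for regression and Section 3 proves it for classification. Section 4 gives exact examples.

## 2 Regression

We identify the least squares error by exhibiting a residual that is orthogonal to the regressors.

### 2.1 Data generating process

Let
$$Y=\beta_0+\beta_1X_1+\beta_2X_2+\epsilon,$$
where $\epsilon$ has finite variance, $\mathbb E(\epsilon\mid X)=0$, and $\mathbb E_a\epsilon=0$ for both groups. The prediction $\hat Y$ is the affine function of $V$ with the least mean squared error.

**Lemma 2.1.1.** *If $Y-U$ is affine in $V$, $\mathbb EU=0$ and $\mathbb E(UV)=0$, then $e=-U$.*

*Proof.* Put $S=Y-U$. For any $f$ affine in $V$, the variables $U$ and $S-f$ are orthogonal. Hence $\mathbb E(Y-f)^2=\mathbb EU^2+\mathbb E(S-f)^2$, which is least exactly when $f=S$. ∎

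### 2.2 Correctly specified model

**Proposition 2.2.1.** *If $V=X$, then $b=b_0=b_1=\tau=0$.*

*Proof.* The lemma with $U=\epsilon$ gives $e=-\epsilon$, which has mean zero in each group. ∎

### 2.3 Model mis-specification and bias

Proposition 2.3.1 gives the population and group errors together. Corollary 2.3.2 gives the worst case, and will serve for classification as well.

**Proposition 2.3.1.** *If $V=X_1$, then $b=0$ and (1) holds.*

*Proof.* Take
$$U=\beta_2\big[(X_2-\mu_2)-\rho(X_1-\mu_1)\big]+\epsilon .$$
Then $Y-U$ is affine in $X_1$ and $\mathbb EU=0$. The definition of $\rho$ gives $\mathbb E(UX_1)=0$. So $e=-U$ by the lemma. Average this over the population and over each group. ∎

**Corollary 2.3.2.** *Any prediction with $b=0$ satisfies all of part (i).*

*Proof.* We have $0=b=p_0b_0+p_1b_1=b_1-p_0\tau=b_0+p_1\tau$. For equal groups, set $p_0=p_1=\frac12$. ∎

*Remark.* Proposition 2.3.2 of [1] asserts that the group errors are nonzero unless $\Delta_1=\Delta_2=0$. The correct exception is $\rho\Delta_1=\Delta_2$, the one that [1] gives for $\tau$. For example, take $X_1=A$ and $X_2=A+N$, where $N$ is an independent standard normal variable. Then $\rho=\Delta_1=\Delta_2=1$, and both group errors vanish.

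## 3 Classification

We write the true and predicted risks as the probabilities of two events that differ only in the omitted feature.

### 3.1 Data generating process

In the population, $X_1$ and $X_2$ are independent and $X_2$ is normal. Population normality of $X_1$, assumed in [1], is not needed. A binary label $Z$ has true risk
$$Y=\Pr(Z=1\mid X)=\Phi(\beta_0+\beta_1X_1+\beta_2X_2),$$
where $\Phi$ is the standard normal distribution function. A *probit curve* in $V$ is $\Phi$ applied to an affine function of $V$. The prediction $\hat Y$ is the probit curve $f$ that maximizes $\mathbb E[Z\log f+(1-Z)\log(1-f)]$.

**Lemma 3.1.1.** *If $q=\mathbb E(Y\mid V)$ is a probit curve in $V$, then $\hat Y=q$.*

*Proof.* Given $V$, the expected log-likelihood is $q\log f+(1-q)\log(1-f)$. Its derivative in $f$ has the sign of $q-f$. So its unique maximum is at $f=q$, and the maximum value lies in $[-\log 2,0]$. Now average over $V$. ∎

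### 3.2 Correctly specified model

**Proposition 3.2.1.** *If $V=X$, then $b=b_0=b_1=\tau=0$.*

*Proof.* The lemma applies with $q=Y$, so $e=0$. ∎

### 3.3 Model mis-specification and bias

Now let $V=X_1$. Proposition 3.3.1 is the main step. The closed form (Proposition 3.3.2) and the criterion for bias (Corollary 3.3.3) are read from it.

Draw $X_2'$ from the population law of $X_2$, and draw $\epsilon$ from $\mathcal N(0,1)$. Make these draws independent of each other and of $(X,A)$. Define the actual and redrawn indices
$$T=\beta_0+\beta_1X_1+\beta_2X_2+\epsilon,\qquad T'=\beta_0+\beta_1X_1+\beta_2X_2'+\epsilon .$$

**Proposition 3.3.1.** *We have $b=0$. However the groups are formed,*
$$b_a=\Pr\nolimits_a(T'>0)-\Pr\nolimits_a(T>0). \tag{3}$$

*Proof.* By construction, $Y=\Pr(T>0\mid X,A)$. Therefore
$$\mathbb E(Y\mid X_1)=\Pr(T>0\mid X_1)=\Pr(T'>0\mid X_1)=\Pr(T'>0\mid X,A).$$
The second equality holds because $(X_1,T)$ and $(X_1,T')$ have the same law. The third holds because $(X_2',\epsilon)$ is independent of $(X,A)$.

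Given $X_1$, the index $T$ is normal with affine mean and constant positive variance. So the displayed quantity is a probit curve, and it equals $\hat Y$ by the lemma. Averaging its first form over the population gives $b=0$. Averaging its last form over group $a$, and subtracting $\mathbb E_aY=\Pr_a(T>0)$, gives (3). ∎

**Proposition 3.3.2.** *If the features are independent and normal within group $a$, then (2) holds.*

*Proof.* Within the group, $T'$ and $T$ are sums of independent normal variables. Each is therefore positive with probability $\Phi(\text{mean}/\text{standard deviation})$. The redrawn feature has mean and variance $(\mu_2,\sigma_2^2)$, while the actual one has $(\mu_{2a},\sigma_{2a}^2)$. Thus (3) is (2). ∎

**Corollary 3.3.3.** *If in addition $\sigma_{2a}=\sigma_2$, then each of $b_0$, $b_1$ and $\tau$ vanishes exactly when $\Delta_2=0$.*

*Proof.* The denominators in (2) agree, so $b_a=0$ exactly when $\mu_{2a}=\mu_2$, that is, when $\Delta_2=0$. Apply Corollary 2.3.2. ∎

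Part (i) follows from $b=0$ and Corollary 2.3.2, so the theorem is proved.

*Remark.* Two points about the assumptions of [1] need care.

First, its derivation of the closed form uses independence and normality within groups without stating them. Example 4 below shows that the formula can fail under the stated assumptions alone.

Second, [1] assumes $\sigma_{20}=\sigma_{21}=\sigma_2$. The law of total variance reads
$$\sigma_2^2=p_0\sigma_{20}^2+p_1\sigma_{21}^2+p_0p_1\Delta_2^2,$$
so this assumption forces $\Delta_2=0$. The claims of [1] that the probit errors and bias are nonzero "unless $\Delta_2=0$" are thus true as stated, but only because the exception always applies.

Formula (2) avoids this degeneracy, since it allows unequal variances and needs only one normal group. The same redrawing also gives a version of the criterion in which both alternatives occur. This extension is not needed for the theorem.

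**Proposition 3.3.4.** *Suppose $\pi(x_1,x_2)=\Pr(A=1\mid X_1=x_1,X_2=x_2)$ is monotone in $x_2$, in the same direction for every $x_1$. Then, with no assumption of normality within groups,*
$$\operatorname{sign}\tau=-\operatorname{sign}(\beta_2\Delta_2).$$

*Proof.* Let a prime denote replacement of $X_2$ by $X_2'$. Exchanging these two variables preserves the law of $(X_1,X_2,X_2')$. So for any integrable function $W$ of $X$,
$$\mathbb E[A(W'-W)]=\mathbb E[\pi(W'-W)]=-\tfrac12\,\mathbb E[(\pi'-\pi)(W'-W)].$$
For $W=Y$, the left side is $p_1b_1=p_0p_1\tau$, by (3) and part (i). For $W=\beta_2X_2$, it is $-p_0p_1\beta_2\Delta_2$.

The two resulting integrands on the right have the same sign at every point, because $\Phi$ is strictly increasing. Neither takes both positive and negative values, because $\pi$ is monotone. Their expectations are therefore both positive, both negative, or both zero. ∎

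## 4 Numerical examples

These examples are evaluated exactly, and all have $p_0=p_1=\frac12$. In Examples 2–4 the model is probit, and the features are independent standard normal variables in the population.

1. **The linear simulation of [1].** Here $\beta_2=1$, $\Delta_1=0$ and $\Delta_2=2$, so $(b_0,b_1,\tau)=(1,-1,-2)$. Table 1 of [1] reports $(-1.01,\,1.01,\,2.02)$. The magnitudes match closely, and the reported signs are those of $Y-\hat Y$.

2. **One normal group.** Let $\beta=(0,1,1)$ and $\pi=2^{-1/2}\exp\big(\frac14-\frac12(x_2-1)^2\big)$, which is less than $1$. In group 1 the features are independent, with $X_1\sim\mathcal N(0,1)$ and $X_2\sim\mathcal N(\frac12,\frac12)$. Formula (2) gives $b_1=-b_0=\frac12-\Phi(1/\sqrt{10})\approx-0.124$.

3. **Monotone membership.** Let $\beta=(0,1,\sqrt2)$ and $A=\mathbf 1\{X_2>0\}$. Then $\Pr(T>0\mid X_2)=\Phi(X_2)$, which is uniform on $(\frac12,1)$ in group 1. Identity (3) gives $b_1=\frac12-\frac34$. So $\tau=-\frac12$, with the sign given by Proposition 3.3.4.

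4. **Dependence within groups.** Let $\beta_1=\beta_2=1$ and $A=\mathbf 1\{X_1X_2>0\}$. Each feature is standard normal in each group, so the stated assumptions of [1] hold and the right side of (2) is zero. However, $\operatorname{Var}(T'\mid A=1)=3$, while $\operatorname{Var}(T\mid A=1)=3+2\,\mathbb E|X_1X_2|$. The laws of $T-\beta_0$ and $T'-\beta_0$ in group 1 therefore differ. By (3), $b_1\ne0$ for some $\beta_0$.

## 5 Discussion

In both models, the fit treats each group as though the part of the outcome it cannot explain had its population distribution. A group's error measures how far that treatment is from the truth. This is a difference of two means in linear regression, and a difference of two tail probabilities in probit regression. The opposite signs and the worst case use only $b=0$.

Population normality of $X_2$ enters Proposition 3.3.1 only to make $\mathbb E(Y\mid X_1)$ a probit curve. With independent features, (3), part (i) and Proposition 3.3.4 hold for any learner that recovers this conditional mean. If $X_2$ is a mixture of normals, as in the simulations of [1], a probit fit need not recover it. Neither the original theorem nor this proof covers that fit.
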